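# The Sample Size Cost of Shrinkage in Factorized Asymptotic Bayesian Inference for Gaussian Location Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many samples the shrinkage mechanism of factorized asymptotic Bayesian inference (FAB) costs when components overlap. The $N$ observations come from $k$ identity-covariance Gaussians in $d\to\infty$ dimensions, with means on a line at spacing of order $\Delta$. We take $\Delta$ polynomially small, assume $N\ge d\Delta^{-(4k-5/2)}$, and study fixed points whose weights exceed a fixed pruning threshold. An explicit limiting criterion gives three results. 1) For almost all true weights, FAB has a fixed point within Wasserstein distance $o(\Delta)$ of the truth if and only if $N\gg d\Delta^{-(4k-2)}$. In the same range, EM has one as soon as $N\gg\Delta^{-(4k-2)}$. 2) The worst-case error of FAB is at least of order $(d/N)^{1/(4k-2)}$ under any initialization, so FAB misses the minimax rate for every $k\ge2$. 3) For two equally weighted components at $\pm\Delta$ and $N\Delta^6/d\to\lambda<\infty$, the weights of a stable two-component fixed point have product tending to $\min\{1/4,\lambda/6\}$. When $\lambda<0.0594$, randomly initialized FAB with its original threshold, run to convergence, returns a single Gaussian although BIC prefers two.

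## 1 Introduction

A convenient way to choose the number of components in a mixture is to start with too many and let the fitting algorithm remove the surplus. FAB, introduced by Fujimaki and Morinaga [6], does this with one change to EM. The responsibility of a component with weight $\alpha_c$ and $\mathcal D$ parameters is multiplied by $\exp\{-\mathcal D/(2N\alpha_c)\}$, and components that become small are pruned. The factor comes from the factorized information criterion (FIC). Figueiredo and Jain [5] had obtained a closely related penalty from message lengths.

The consistency argument in [6] uses the fact that this factor tends to one. Hayashi et al. [8] refined the analysis of FIC for a fixed model. The emptying of redundant components has also been analyzed for exact posteriors [14] and variational Bayes [13, 15], again with the true distribution and the dimension fixed. These results do not say how large $N$ must be before shrinkage stops distorting the components that are really present. Baxter and Oliver [2] considered the data needed to distinguish two overlapping components by message length.

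The natural benchmark is due to Doss et al. [3]. For $k$ identity-covariance Gaussians with bounded means and $d\le N$, the minimax Wasserstein error is of order

$$(d/N)^{1/4}+N^{-1/(4k-2)}.\tag{1}$$

The slow term is free of the dimension. Nguyen et al. [12] give upper bounds for maximum likelihood in which dimension and inverse separation multiply.

This paper shows that FAB must pay such a product, and that the shrinkage factor is the cause. There are two main contributions.

**Limiting Criterion** Consider fixed points that resolve at least $k$ locations. We show that they match $2k-2$ moments of the truth and trade the next moment against the FIC penalty. The trade is described by an explicit function of finitely many variables.

**Lower Bound** We deduce the exact order of the sample size at which an accurate fixed point appears. The bound covers every fixed point that survives pruning, with any number of components, so better initialization or longer runs cannot improve it.

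For collinear, polynomially close means and a fixed threshold, under assumptions **A1**–**A3** below, the consequences are as follows.

1. For generic true weights, shrinkage of strength $\mathcal D\le d$ permits an accurate fixed point exactly when $\mathcal D=o(N\Delta^{4k-2})$ (Theorem 8).
2. FAB misses the rate (1), in general by a polynomial factor (Corollary 9).
3. For two equal components, FAB breaks the symmetry between them below $N\sim\frac32d\Delta^{-6}$, and prunes one of them below a second explicit threshold (Theorem 11).

We use several known ideas. Hermite expansions and interpolation are standard for overlapping mixtures [3, 12, 16], and weak-signal likelihoods are known to match moments successively [4, 9]. Lemma 3 adapts an integration-by-parts identity of Xu et al. [17], and Theorem 7 follows the saddle-avoidance argument of Lee et al. [10]. Ghorbani et al. [7] found a different instability, in which variational inference reports structure that the data do not support. In our example the structure is estimable and the algorithm loses it.

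## 2 Preliminaries

Fix $k\ge2$ and put $r=2k-1$. Fix a distribution $\nu=\sum_{j=1}^k a_j\delta_{s_j}$ on $\mathbb R$ with distinct atoms, mean zero and variance one. Fix also a threshold $0<\eta<\min_j a_j$. The data are i.i.d. from

$$P=G_\star*\mathcal N(0,I_d),\qquad G_\star=\sum_j a_j\delta_{\Delta s_ju},$$

where $u$ is an unknown unit vector. We write $P_N$ for the sample average, $\bar x$ for the sample mean, $\varphi$ for the standard normal density and measure, and $W_1$ for the Wasserstein distance.

A fitted model $\theta=(\alpha_c,\mu_c)_{c\le C}$ has mixing distribution $G_\theta=\sum_c\alpha_c\delta_{\mu_c}$. For $0\le\mathcal D\le d$, put $\kappa=\mathcal D/(2N)$ and $w(a)=ae^{-\kappa/a}$. A V-step followed by an M-step is the map $\theta^+=T(\theta)$ given by

$$q_c(x)\propto w(\alpha_c)\varphi(x-\mu_c),\qquad \alpha_c^+=P_Nq_c,\qquad \mu_c^+=P_N(q_cx)/\alpha_c^+ .$$

FAB is the case $\mathcal D=d$, and EM is the case $\mathcal D=0$. Between the two steps, the shrinkage algorithm of [6] deletes components with $P_Nq_c<\eta$ and renormalizes $q$. The value used there is $\eta=0.01$. We call a fixed point *admissible* if all $\alpha_c\ge\eta$.

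The quantities $d,\Delta,u,\mathcal D$ may depend on $N$, subject to the following assumptions.

- **A1.** $\Delta\le N^{-\gamma}$ for a fixed $\gamma>0$, and $d/N\le\Delta^{2r-1/2}$.
- **A2.** One of three conditions holds: $\mathcal D\to\infty$; or $N\Delta^{2r}\to\infty$; or $\mathcal D\ge1$ and $N\Delta^{2r}\to0$.
- **A3.** $\mathcal D/(N\Delta^{2r})\to\beta\in[0,\infty]$.

Put $\epsilon=\Delta^{r-1/4}$ and $\sigma=\Delta^{2r}+\mathcal D/N$. Then **A1** gives $\sqrt{d/N}\le\epsilon$ and $\kappa\le\epsilon^2$, and **A2** gives $\Delta^rN^{-1/2}=o(\sigma)$. The notation $\tilde O$ hides powers of $\log N$, which any positive power of $\Delta$ absorbs.

After the V-step, the FIC lower bound of [6] equals $N\Psi(\theta)-\frac12(C-1+C\mathcal D)\log N$, where

$$\Psi(\theta)=P_N\log\sum_c w(\alpha_c)\varphi(x-\mu_c)-\kappa\sum_c\log\alpha_c+C\kappa .$$

A fixed point is *stable* if the Hessian of $\Psi$ there is negative semidefinite. Define

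$$\pi_c=\frac{w(\alpha_c)}{\sum_{c'}w(\alpha_{c'})},\quad e_\mu(x)=e^{\langle\mu,x\rangle-|\mu|^2/2},\quad g=\sum_c\pi_ce_{\mu_c},\quad g_\star=\sum_ja_je_{\Delta s_ju}.$$

Thus $q_c=\pi_ce_{\mu_c}/g$ and $dP=g_\star\,d\varphi$. Let $\chi=\|g-g_\star\|_{L^2(\varphi)}$.

**Lemma 1** *The fixed points of $T$ are the critical points of $\Psi$, and*

$$d\Psi(\dot\alpha,\dot\mu)=\sum_c\frac{w'(\alpha_c)}{w(\alpha_c)}(\alpha_c^+-\alpha_c)\dot\alpha_c+\sum_c\alpha_c^+\langle\mu_c^+-\mu_c,\dot\mu_c\rangle,\tag{2}$$

$$\Psi(\theta^+)-\Psi(\theta)\ge \mathrm{KL}(\alpha^+\|\alpha)+\tfrac12\sum_c\alpha_c^+|\mu_c^+-\mu_c|^2.\tag{3}$$

*Where all $\alpha_c\ge\eta/4$, we have $\pi=\alpha+O(\kappa)$ and*

$$\Psi=P_N\log\varphi+P_N\log g-\kappa\sum_c\log\pi_c+O(\kappa^2).\tag{4}$$

*Both remainders depend only on the weights, and their first two derivatives obey the same bounds.*

**Proof 1** Differentiation gives (2), using $\alpha_cw'(\alpha_c)/w(\alpha_c)=1+\kappa/\alpha_c$ and $\sum\dot\alpha_c=0$. Taking the direction $\theta^+-\theta$ shows that critical points are fixed. By Jensen's inequality, the left side of (3) exceeds the right side by at least $\kappa\sum_c(z_c-1-\log z_c)\ge0$, where $z_c=\alpha_c^+/\alpha_c$. The rest follows from $w(a)=a-\kappa+O(\kappa^2)$. ∎

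We may therefore use $\pi$ as a coordinate in place of $\alpha$ wherever all $\pi_c\ge\eta/2$. Sampling errors are controlled by the next lemma.

**Lemma 2** *Fix $K$. Let functions $h_\omega$, indexed by a subset of $[-N^K,N^K]^{Kd}$, satisfy*

$$|h_\omega(x)-h_{\omega'}(x)|\le N^K(1+|x|)^K|\omega-\omega'|,\qquad |h_\omega(x)|\le b\,(1+|\langle u,x\rangle|^K+|\Pi_\omega x|^2),$$

*where $\Pi_\omega$ is an orthogonal projection of rank at most $K$ and $\Delta\le b\le N$. With probability tending to one, simultaneously for all $\omega$,*

$$(P_N-P)h_\omega=\tilde O\big(\epsilon\|h_\omega\|_{L^2(P)}+\epsilon^2b\big).$$

**Proof 2** Set $h_\omega$ to zero where $|\langle u,x\rangle|>\log N$. With probability tending to one this affects no observation, and it changes expectations by less than any power of $1/N$. The truncated function satisfies $|h|\le b'(1+W)$, where $b'=\tilde O(b)$, $W=|\Pi_\omega x|^2$ and $Pe^{W/4}=O(1)$. Splitting at $W=8\log N$ gives, for $j\ge2$,

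$$P|h|^j\le\{b'(1+8\log N)\}^{j-2}Ph^2+O(1/N)\,j!\,(8b')^j .$$

Bernstein's inequality yields the stated deviation with failure probability $e^{-K'd\log N}$, for any fixed $K'$. Take a union bound over a net of polynomially small mesh, which has $e^{O(d\log N)}$ points. The Lipschitz condition extends the bound to all $\omega$, since $P_N(1+|x|)^K$ is polynomially bounded with probability tending to one. ∎

We use Lemma 2 for finitely many families. Each consists either of the functions $\log(g/g_\star)$, or of polynomials in $x$, the $q_c(x)$ and $O(d)$ parameters, with weights at least $\eta/2$. The Lipschitz condition therefore holds. Bounded coefficients are allowed to range up to $\log N$, so the families do not depend on implied constants.

Let $\Omega_N$ be the event that these bounds hold together with

$$\|P_Nxx^T\|=O(1),\qquad |\bar x|=\tilde O(\epsilon),\qquad \Delta^r(P_N-P)H_r=o(\sigma).\tag{5}$$

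Here $H_i$ is the $i$-th monic Hermite polynomial of $\langle u,x\rangle$. The standard Gaussian matrix bound and Chebyshev's inequality give $\Pr(\Omega_N)\to1$. **All asymptotic statements below hold for every sequence of samples in $\Omega_N$.**

Recall that $\int H_ie_\mu\,d\varphi=\langle u,\mu\rangle^i$ and $\int H_i^2\,d\varphi=i!$. Suppose all means are $O(\Delta)$, and let $\Pi$ project onto the span of $u$ and the means. Then

$$|\log g|,\ |\log g_\star|,\ |q_c-\pi_c|=O\big(\Delta(1+|\Pi x|)\big).\tag{6}$$

Hence inserting fixed powers of $g$ or $g_\star$ into $\int f\,d\varphi$ changes it by $\tilde O(\Delta\int|f|\,d\varphi)$, apart from the contribution of $|\Pi x|>\log N$. That contribution is smaller than any power of $1/N$ in all our uses, and we omit it. For example, expanding $\log(1+z)$ with $z=g/g_\star-1$, using $Pz=0$, and applying Lemma 2 gives

$$P_N\log(g/g_\star)=-\big(\tfrac12+o(1)\big)\chi^2+\tilde O(\epsilon\chi+\epsilon^2).\tag{7}$$

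## 3 Limiting Criterion for Overlapping Mixtures

Write $\mu_c=\Delta t_cu+y_c$ with $y_c\perp u$. A sequence of models has *limit* $(\alpha,t)$ if $C$ is eventually constant, the weights converge to $\alpha$, and $|\mu_c/\Delta-t_cu|\to0$ for each $c$.

Let $m_i(\alpha,t)=\sum_c\alpha_ct_c^i$, and let $m_i^\star$ be the moments of $\nu$. Let $\mathcal M_C$ be the set of $(\alpha,t)$ with $C$ positive weights summing to one and $m_i=m_i^\star$ for all $i<r$. On this set define

$$\Phi_\beta(\alpha,t)=-\frac1{1+\beta}\,\frac{(m_r-m_r^\star)^2}{2\,r!}-\frac{\beta}{2(1+\beta)}\sum_c\log\alpha_c ,\tag{8}$$

with $\Phi_\infty=-\frac12\sum_c\log\alpha_c$.

Every point of $\mathcal M_C$ has at least $k$ distinct atoms, since its Hankel matrix $(m_{i+j})_{0\le i,j<k}$ is that of $\nu$. The differentials of $m_1,\dots,m_r$ are independent there. Indeed, a dependence would give a nonconstant polynomial of degree at most $2k-1$ with equal values and zero derivative at $k$ points. So $\mathcal M_C$ is a smooth manifold. When $C=k$, the moments $m_1,\dots,m_r$ are local coordinates for $(\alpha,t)$.

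We first locate all admissible fixed points.

**Lemma 3** *(a) Suppose $\pi_c\ge\eta/2$, $|\mu_c|=O(1)$ and $P_N\sum_cq_c\langle y_c,x-\mu_c\rangle\ge0$. Then $|y_c|^2=\tilde O(\epsilon)$.*

*(b) Every admissible fixed point has $t_c=O(1)$ and $|y_c|^2=\tilde O(\epsilon)$.*

**Proof 3** Take either $v_c=y_c$ for all $c$, or $v_c=\mu_c$ for all $c$. Put

$$\psi=\sum_cq_cv_c,\qquad M^2=P|\psi|^2,\qquad h=\sum_cq_c\langle v_c,x-\mu_c\rangle .$$

Write $x=U+\xi$ with $U\sim G_\star$ and $\xi$ standard normal. Since $\operatorname{div}\psi=\sum_cq_c|v_c|^2-|\psi|^2$, Gaussian integration by parts gives

$$\mathbb E\langle\psi,\xi\rangle=\sum_c(Pq_c)|v_c|^2-M^2,\qquad Ph=\mathbb E\langle\psi,U\rangle-M^2 .$$

For bounded means, $Pq_c$ is bounded below and $M=O(1)$. Also $|\mathbb E\langle\psi,\xi\rangle|\le\sqrt C M$, because $\psi$ takes values in a fixed space of dimension at most $C$. The first identity therefore gives $|v_c|^2=O(M)$. Truncating the projection of $x$ onto that space at $\log N$ then gives $\|h\|_{L^2(P)}=\tilde O(M)$. If $P_Nh\ge0$, the second identity and Lemma 2 imply

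$$M^2\le\mathbb E\langle\psi,U\rangle+\tilde O(\epsilon M+\epsilon^2).$$

For $v_c=y_c$ the first term on the right vanishes, which proves (a).

At an admissible fixed point, $P_Nh=0$ for both choices of $v_c$. Moreover $|\mu_c|^2\le\|P_Nxx^T\|/\eta=O(1)$ by Cauchy–Schwarz, so (a) applies. Now take $v_c=\mu_c$. Since $\nu$ is centered, (6) applied to the true model shows that $\mathbb E[U|x]$ has $L^2$ norm $O(\Delta^2)$. Thus $\mathbb E\langle\psi,U\rangle=O(\Delta^2M)$. It follows that $M=O(\Delta^2)$ and $|\mu_c|=O(\Delta)$. ∎

Since $\sqrt\epsilon\le\Delta^{11/8}$, every sequence of admissible fixed points has a subsequence with a limit.

For $t=O(1)$ and $|y|^2=\tilde O(\epsilon)$, Taylor expansion of $e_{\Delta tu+y}=e_{\Delta tu}\,e_y$ gives

$$e_{\Delta tu+y}=\sum_{i\le r}\frac{(\Delta t)^iH_i}{i!}+\langle y,x\rangle\sum_{i<k}\frac{(\Delta t)^iH_i}{i!}+\frac{\langle y,x\rangle^2-|y|^2}2+\tilde O(\zeta),\tag{9}$$

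where $\zeta=\Delta^{r+3/8}$. The remainder is measured in any fixed $L^p(\varphi)$, and it collects terms of sizes $\Delta^{r+1}$, $\Delta^k|y|$, $\Delta|y|^2$ and $|y|^3$. The same bound holds after one or two differentiations in $t$, or in $y$ along directions of length $\tilde O(\sqrt\epsilon)$.

**Lemma 4** *If admissible fixed points have a limit with at least $k$ distinct atoms, then $\chi=\tilde O(\epsilon)$ and the limit lies in $\mathcal M_C$.*

**Proof 4** Label the components so that $t_1,\dots,t_k$ have distinct limits. Hermite interpolation gives bounded numbers $A_c,B_c$ with

$$\sum_{c\le k}\{A_cf(t_c)+B_cf'(t_c)\}=\int f\,d\nu\qquad(\deg f\le r).$$

In particular $\sum_cA_c=1$. Lagrange interpolation then gives vectors $b_c\perp u$ of length $\tilde O(\sqrt\epsilon)$ with

$$\sum_{c\le k}\big[\{A_cf(t_c)+B_cf'(t_c)\}y_c+f(t_c)b_c\big]=0\qquad(\deg f<k).$$

Set

$$v=\sum_{c\le k}e_{\mu_c}\{A_c+\langle\Delta B_cu+b_c,x-\mu_c\rangle\}.$$

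The inner-product terms are directional derivatives of $e_\mu$, so (9) gives $v-g_\star=\tilde O(\epsilon)$ in each $L^p(\varphi)$.

Let $h=v/g-1$. The fixed point equations say that $P_N(e_{\mu_c}/g)=\alpha_c/\pi_c=1+O(\kappa)$ and $P_N\{e_{\mu_c}(x-\mu_c)/g\}=0$. Hence $P_Nh=O(\epsilon^2)$. On the other hand, $\int(v-g)\,d\varphi=0$, so

$$Ph=\int\frac{(v-g)(g_\star-g)}g\,d\varphi=(1+o(1))\chi^2+\tilde O(\epsilon\chi).$$

As $\|h\|_{L^2(P)}=\tilde O(\chi+\epsilon)$, Lemma 2 with $b=\tilde O(1)$ gives $\chi^2=\tilde O(\epsilon\chi+\epsilon^2)$. Thus $\chi=\tilde O(\epsilon)$. Finally,

$$\Delta^i\{m_i(\pi,t)-m_i^\star\}=\int H_i(g-g_\star)\,d\varphi=O(\chi),\tag{10}$$

so $m_i\to m_i^\star$ for $i<r$. ∎

The fitted means absorb noise from $d-1$ irrelevant directions, and the resulting gain in likelihood can be as large as the FIC penalty. The main step is to move the weights while keeping that gain unchanged to leading order. A rotation in the space of component labels achieves this.

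**Lemma 5** *Let $(\pi_N(\tau),t_N(\tau))$ be curves on a compact interval containing $0$, each with constant $m_1,\dots,m_{r-1}$. Suppose they converge in $C^2$ to a curve $(\alpha(\tau),t(\tau))$ in $\mathcal M_C$ with weights above $\eta/2$. Suppose also that $|y_c|^2=\tilde O(\epsilon)$ and $\chi=\tilde O(\epsilon)$ at $\tau=0$. Then the $y_c$ extend to curves with $|y_c(\tau)|^2=\tilde O(\epsilon)$ along which, uniformly in $\tau$,*

$$\frac1\sigma\frac{d^j\Psi}{d\tau^j}\to\frac{d^j}{d\tau^j}\Phi_\beta(\alpha(\tau),t(\tau)),\qquad j=1,2 .$$

**Proof 5** Let $V(\tau)$ be the $C\times k$ matrix with entries $\sqrt{\pi_c}\,t_c^i$, $0\le i<k$. The Hankel matrix $V^TV$ is constant in $\tau$ and uniformly positive definite. So $F=V(V^TV)^{-1/2}$ has orthonormal columns and two bounded derivatives. The matrix

$$J=\dot FF^T-F\dot F^T-F(F^T\dot F)F^T$$

is antisymmetric and satisfies $JF=\dot F$. The solution of $\dot R=JR$, $R(0)=I$, is therefore orthogonal, has two bounded derivatives, and satisfies $V(\tau)=R(\tau)V(0)$.

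Let $Y$ have rows $\sqrt{\pi_c}\,y_c^T$, and define $Y(\tau)=R(\tau)Y(0)$. The $y_c$ and their first two derivatives are $\tilde O(\sqrt\epsilon)$. Both $V^TY$ and $Y^TY$ are constant. That is, $\sum_c\pi_ct_c^iy_c$ is constant for $i<k$, and so is $\sum_c\pi_cy_cy_c^T$.

When (9) is averaged with weights $\pi_c$, only one displayed term now depends on $\tau$. Writing $m=m_r(\pi_N,t_N)$, we obtain

$$g^{(j)}=\Delta^rm^{(j)}H_r/r!+\tilde O(\zeta),\qquad j=1,2 .$$

In particular, $\chi=\tilde O(\epsilon)$ along the whole curve.

The derivatives of $\log g$ are $h_1=\dot g/g$ and $h_2=\ddot g/g-h_1^2$. Since $\int g^{(j)}d\varphi=0$, the identity in (10) gives

$$P\frac{g^{(j)}}g=\int\frac{g^{(j)}(g_\star-g)}g\,d\varphi=\frac{\Delta^{2r}m^{(j)}(m_r^\star-m)}{r!}+\tilde O(\zeta\epsilon).$$

Similarly, $Ph_1^2=\Delta^{2r}\dot m^2/r!+\tilde O(\zeta\epsilon)$. Since $\zeta\epsilon=\Delta^{2r+1/8}$, the quantity $Ph_j$ equals the $j$-th derivative of $-\Delta^{2r}(m-m_r^\star)^2/(2\,r!)$ up to $o(\sigma)$.

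It remains to replace $P$ by $P_N$. Each of $\dot g/g$ and $\ddot g/g$ consists of

$$\sum_cq_c\pi_c^{(j)}/\pi_c=\sum_c(q_c-\pi_c)\pi_c^{(j)}/\pi_c$$

and of terms $q_c$ times a polynomial of degree at most two in $x$. Each of the latter contains a factor $\dot\mu_c$ or $\ddot\mu_c$, of length $O(\Delta)$. By (6), $h_j$ satisfies the envelope condition of Lemma 2 with $b=\tilde O(\Delta)$. So does $h_j-\Delta^rm^{(j)}H_r/r!$, whose $L^2(P)$ norm is $\tilde O(\zeta)$. Its sampling error is therefore $\tilde O(\epsilon\zeta+\epsilon^2\Delta)=o(\sigma)$. The subtracted term has sampling error $o(\sigma)$ by (5).

The claim now follows from (4) and $\kappa/\sigma\to\beta/\{2(1+\beta)\}$. ∎

The following theorem justifies (8) as a description of FAB.

**Theorem 6** *Assume **A1**–**A3**.*

*(a) A limit of admissible fixed points that has at least $k$ distinct atoms is a critical point of $\Phi_\beta$ on $\mathcal M_C$. If the fixed points are stable, the Hessian of $\Phi_\beta$ on $\mathcal M_C$ is negative semidefinite there.*

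*(b) Every strict local maximum of $\Phi_\beta$ on $\mathcal M_k$ with weights above $\eta$ is the limit of admissible fixed points that are local maxima of $\Psi$.*

**Proof 6** (a) The limit lies in $\mathcal M_C$ by Lemma 4. Complete $m_1,\dots,m_{r-1}$ to a system of local coordinates. In these coordinates, any short smooth curve in $\mathcal M_C$ through the limit can be translated to pass through $(\pi_N,t_N)$. Lemmas 3 and 4 allow us to apply Lemma 5 to the translates. At $\tau=0$ the first derivative of $\Psi$ vanishes, and under stability the second is nonpositive. Both properties pass to the limit.

(b) In the coordinates $m_1,\dots,m_r$, take a small closed box $\mathcal B$ centered at the given point. Choose it so that all weights exceed $\eta$ and the center is the only maximizer of $\Phi_\beta$ on $\mathcal B\cap\mathcal M_k$. Let $\hat\theta$ maximize $\Psi$ subject to $(\pi,t)\in\mathcal B$ and $|y_c|\le\Delta$.

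Scaling all $y_c$ toward zero is feasible, so Lemma 3(a) gives $|\hat y_c|^2=\tilde O(\epsilon)$. The center of $\mathcal B$, with $y=0$, has $\chi=O(\Delta^r)$. Comparing it with $\hat\theta$ through (4) and (7) gives $\chi(\hat\theta)=\tilde O(\epsilon)$. By (10), the first $r-1$ coordinates of $\hat\theta$ converge to those of the center.

Suppose the last coordinate converges to a different value along a subsequence. Move it linearly to its central value and lift this curve by Lemma 5. The lifted curve is feasible, and it increases $\Psi$ by a positive multiple of $\sigma$. This is a contradiction. Hence $\hat\theta$ has the required limit. It is eventually an interior maximizer, and so a fixed point by Lemma 1. ∎

## 4 Consequences for the FAB Algorithm

### 4.1 Convergence

We first check that stable admissible fixed points are what the algorithm finds. This statement is not asymptotic.

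**Theorem 7** *Suppose the data affinely span $\mathbb R^d$. Start the shrinkage algorithm with at most $1/\eta$ components and with responsibilities drawn from a joint density. Without early stopping, it converges almost surely to a stable admissible fixed point.*

**Proof 7** At least one component survives each step. After the last deletion, the weights are at least $\eta$ and the means lie in the convex hull of the data. By (2) and (3), there are constants $c_1,c_2>0$ such that

$$\Psi(\theta^+)-\Psi(\theta)\ge c_1|\theta^+-\theta|^2\ge c_2|\nabla\Psi(\theta)|\,|\theta^+-\theta| .$$

A bounded sequence satisfying these inequalities for an analytic function converges [1]. Its limit is an admissible fixed point.

Center the data, and let $\Theta_C$ be the connected manifold of models with $\sum_c\alpha_c\mu_c=0$. Every M-step lands in such a manifold. The first M-step is linear and of full rank in the coordinates $(\alpha_c,\alpha_c\mu_c)$, so its output has a density.

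Each later step is one of finitely many analytic maps $T_S:\Theta_C\to\Theta_{|S|}$, where $S$ is the surviving set. The map $T_S$ has two factors. The first forms the parameters $(\ell_c,\mu_c)_{c\in S}$ modulo common shifts, where $\ell_c=\log w(\alpha_c)-|\mu_c|^2/2$. It is a submersion at $\mu=0$, because $w'>0$. The second is the gradient of $P_N\log\sum_{c\in S}e^{\ell_c+\langle\mu_c,x\rangle}$. Its derivative is positive definite modulo common shifts, because the data affinely span. By analyticity, $T_S$ is a submersion almost everywhere, so preimages of null sets are null.

At a fixed point, (2) gives $DT=I+\Lambda^{-1}\nabla^2\Psi$ with $\Lambda$ positive definite. Thus $DT$ is self-adjoint for $\Lambda$. If the point is unstable, $DT$ has an eigenvalue above one. Its eigenvector lies in the range of $DT$ and hence is tangent to $\Theta_C$.

Split this tangent space as $E_+\oplus E_0$, where $E_+$ carries the eigenvalues of modulus above one. Work in a small closed coordinate ball. If two points differ by $z\ne0$ with $|z_+|\ge|z_0|$, their images have the same property, and $|z_+|$ grows by a fixed factor above one. So each translate of $E_+$ contains at most one point whose orbit stays in the ball. These points form a null set.

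Countably many such balls cover the unstable fixed points with their interiors. Taking preimages under all finite compositions of the maps $T_S$ completes the proof. ∎

### 4.2 Lower Bound and Consistency

Let $L(t)=\prod_j(t-s_j)$. We call $\nu$ *generic* if

$$\sum_j\frac{n_j}{a_j}\frac{L''(s_j)}{L'(s_j)^3}\ne0\quad\text{for all positive integers }n_j\text{ with }\sum_jn_j\le1/\eta.\tag{11}$$

This condition is invariant under affine changes of the atoms. Since $L''$ does not vanish at the largest atom, it holds for almost all weights, whatever the atoms. For $k=2$ it says that $a_1/a_2\ne n_1/n_2$.

**Theorem 8** *Assume **A1**–**A3**.*

*(a) If $\beta=0$, there are stable admissible fixed points with $k$ components and $W_1(G_\theta,G_\star)=o(\Delta)$.*

*(b) If $\beta>0$ and $\nu$ is generic, there is $c_0>0$ such that, with probability tending to one, every admissible fixed point has $W_1(G_\theta,G_\star)\ge c_0\Delta$.*

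**Proof 8** Part (a) follows from Theorem 6(b), because $\nu$ is a strict local maximum of $\Phi_0$ on $\mathcal M_k$.

If (b) fails, some subsequence of admissible fixed points, for samples in $\Omega_N$, has a limit that represents $\nu$. Let $n_j$ be the number of its components located at $s_j$. By Theorem 6(a), this limit is a critical point of $\Phi_\beta$.

Transferring weight between components at the same location preserves all moments. Since $\beta>0$, criticality forces each of the components at $s_j$ to have weight $a_j/n_j$.

Put $A_j=-L''(s_j)/L'(s_j)^3$ and $B_j=1/L'(s_j)^2$. For each component at $s_j$, set $\dot\alpha_c=A_j/n_j$ and $\dot t_c=B_j/a_j$. In this direction, the derivative of $\sum_c\alpha_cf(t_c)$ is

$$\sum_j\{A_jf(s_j)+B_jf'(s_j)\}.$$

This is the sum of the residues of $f/L^2$, so it vanishes when $\deg f\le2k-2$. The direction is therefore tangent to $\mathcal M_C$. Because $m_r=m_r^\star$, the derivative of $\Phi_\beta$ is a nonzero multiple of $\sum_jn_jA_j/a_j$. By (11) it is not zero, a contradiction. ∎

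**Corollary 9** *Fix $k\ge2$, $\eta<1/k$ and $\gamma>0$. Let $d\to\infty$ with $d\le N^{1-\gamma}$. There are $k$-component mixtures, with fixed weights above $\eta$ and bounded means, for which, with probability tending to one, every admissible fixed point of FAB satisfies*

$$W_1(G_\theta,G_\star)\ge c_0\,(d/N)^{1/(4k-2)} .$$

*On the same data, EM has a stable fixed point whose error is of smaller order.*

**Proof 9** Take a generic $\nu$ and $\Delta=(d/N)^{1/(2r)}$. Assumptions **A1**–**A3** hold, with $\beta=1$ for FAB and $\beta=0$ for EM. Apply Theorem 8. ∎

The minimax rate (1) is of smaller order throughout this range. For $k=2$ and $d=N^{1/3}$, it is $N^{-1/6}$, whereas the error of FAB is at least of order $N^{-1/9}$.

Knowing $k$ and switching pruning off does not help. A $k$-component model with a weight below $\eta$ is at distance at least of order $\Delta$ from $G_\star$, because every true weight exceeds $\eta$.

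### 4.3 Shrinkage Mechanism and Identifiability

The Hankel determinant of a $k$-atom distribution is $\prod_c\alpha_c\prod_{c<c'}(t_c-t_{c'})^2$; see [11]. It is constant on $\mathcal M_k$, so there

$$-\frac12\sum_c\log\alpha_c=\sum_{c<c'}\log|t_c-t_{c'}|+\text{const}.$$

On overlapping components, shrinkage thus acts as a logarithmic repulsion between the means. Only the moment of order $2k-1$ resists it.

Section 4.5 of [6] observes that coincident components receive equal weights at a fixed point. In the limiting criterion, such points are never stable.

**Lemma 10** *Let $\beta>0$. A critical point of $\Phi_\beta$ on $\mathcal M_C$ with negative semidefinite Hessian has distinct atoms, and $C\le2k-2$.*

**Proof 10** It suffices to find a curve on which the weights move linearly, with nonzero velocity, and $m_1,\dots,m_r$ are constant. On such a curve $\Phi_\beta$ has positive second derivative.

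If two atoms coincide, transfer weight between them. If there are at least $r$ distinct atoms, the Jacobian $(i\alpha_ct_c^{i-1})$ of $m_1,\dots,m_r$ with respect to $r$ of them is invertible. By the implicit function theorem, these atoms can compensate for any small motion of the weights. ∎

## 5 Example: Two Equal Components

Let $\nu=\frac12(\delta_{-1}+\delta_1)$. This distribution is not generic, since by symmetry it is a critical point of every $\Phi_\beta$. It can nevertheless lose stability.

**Theorem 11** *Consider FAB on $\frac12\mathcal N(-\Delta u,I_d)+\frac12\mathcal N(\Delta u,I_d)$. Assume **A1**, **A2** and $N\Delta^6/d\to\lambda\in[0,\infty)$.*

*(a) Every sequence of stable admissible fixed points with $C\ge2$ eventually has $C=2$, and*

$$\alpha_1\alpha_2\to\min\{1/4,\ \lambda/6\}.$$

*Such sequences exist if $\lambda>6\eta(1-\eta)$.*

*(b) If $\lambda<6\eta(1-\eta)$, then with probability tending to one the algorithm of Theorem 7 returns the single Gaussian $\mathcal N(\bar x,I_d)$. Its FIC lower bound is smaller than that of the true parameters by $(\frac14+o(1))N\Delta^4$, and BIC prefers two components to one.*

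**Proof 11** Here $r=3$, $\epsilon=\Delta^{11/4}$ and $\beta=1/\lambda>0$. In particular, $\kappa$ is at least of order $\Delta^6$.

*1) The atoms cannot all coalesce.* Suppose stable admissible fixed points with $C\ge2$ have a limit with a single location. Since $\sum_c\alpha_c\mu_c=\bar x=\tilde O(\epsilon)$, all means are $o(\Delta)$. Moreover,

$$g_\star-g=\Delta^2H_2/2+o(\Delta^2)\quad\text{in each }L^p(\varphi).$$

Put $z=\mu_1-\mu_2$ and

$$v=e_{\mu_1}\langle u,x-\mu_1\rangle-e_{\mu_2}\langle u,x-\mu_2\rangle=\langle u,x\rangle\langle z,x\rangle-\langle u,z\rangle+O(\Delta|z|).$$

The fixed point equations give $P_N(v/g)=0$, whereas

$$P(v/g)=\int \frac{v\,(g_\star-g)}g\,d\varphi=\Delta^2\langle u,z\rangle+o(\Delta^2|z|).$$

By Lemma 2, the difference is $\tilde O(\epsilon|z|+\epsilon^2)$. Hence $|\langle u,z\rangle|\le o(|z|)+\tilde O(\epsilon)$. Together with Lemma 3, this gives $|z|=\tilde O(\Delta^{11/8})$.

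Now move the relative weight $p=\pi_1/(\pi_1+\pi_2)$ linearly. Keep fixed the total weight and the mean of the pair, and rescale $z$ so that $p(1-p)zz^T$ is constant. The first two moments of the pair are preserved, so $\dot g$ and $\ddot g$ are $O(|z|^3)$ in each $L^p(\varphi)$. As in Proof 5, the second derivative $h_2$ of $\log g$ has envelope $b=\tilde O(\Delta)$, and

$$P_Nh_2=O(|z|^3\Delta^2+|z|^6)+\tilde O(\epsilon|z|^3+\epsilon^2\Delta)=\tilde O(\Delta^{49/8})=o(\kappa).$$

The penalty in (4) contributes $\kappa\{p^{-2}+(1-p)^{-2}\}+O(\kappa^2)$. The second derivative of $\Psi$ is therefore positive, contradicting stability.

*2) The limiting problem.* By step 1, Theorem 6(a) and Lemma 10, every subsequential limit has $C=2$. On $\mathcal M_2$, the third moment $s=m_3$ is a local coordinate taking all real values, and $\alpha_1\alpha_2=1/(4+s^2)$. Thus

$$(1+\lambda)\Phi_\beta=-\frac{\lambda s^2}{12}+\frac12\log(4+s^2),$$

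whose derivative is $s\{1/(4+s^2)-\lambda/6\}$.

If $\lambda\ge3/2$, the only critical point is the strict maximum $s=0$. If $\lambda<3/2$, the second derivative at $s=0$ is positive. The remaining critical points, present when $\lambda>0$, are the strict maxima $s^2=6/\lambda-4$. Part (a) now follows from Theorem 6.

*3) Collapse.* Two admissible weights have product at least $\eta(1-\eta)$. Under the hypothesis of (b), no stable admissible fixed point with $C\ge2$ therefore exists for large $N$. The data affinely span $\mathbb R^d$ almost surely, so Theorem 7 gives the stated output.

For $g=e_{\bar x}$ we have $\chi^2=(\frac12+o(1))\Delta^4$. By (7), the log-likelihood of the output is below that of the truth by $(\frac14+o(1))N\Delta^4$. The remaining terms of the FIC lower bound and of BIC are $O(d\log N)$, which is $o(N\Delta^4)$ by **A1**. ∎

For $\eta=0.01$, the threshold in (b) is $\lambda=0.0594$. At $\lambda=0.54$, two clusters of equal size are reported with weights $0.1$ and $0.9$ whenever both are retained. Collapse also occurs in dimension one, where part (b) applies for $N^{-2/11}\le\Delta\ll N^{-1/6}$.

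## 6 Summary and Future Work

We have derived a limiting criterion for the fixed points of FAB on overlapping Gaussian location mixtures. Under **A1**–**A3** and for generic weights, shrinkage of strength $\mathcal D$ is compatible with accurate estimation exactly when $\mathcal D=o(N\Delta^{4k-2})$. FIC prescribes $\mathcal D=d$, so every irrelevant coordinate adds to the bias. This does not conflict with consistency for a fixed model. It shows that FAB cannot reach the minimax rate unless the shrinkage factor itself is weakened or its output is refitted.

Our proofs assume known covariance, collinear true means and a fixed pruning threshold. Vanishing thresholds with surplus components remain to be studied. So do unknown covariances, for which $\mathcal D$ is of order $d^2$.
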